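# LINEAR CONVERGENCE FOR LIPSCHITZ MONOTONE EQUATIONS WITH AN ERROR BOUND UNDER ANY RELATIVE EVALUATION ERROR BELOW ONE

Claude

*Autonomous unpublished manuscript*

**Abstract** Gao, Zhang and Bai proved that two Barzilai-Borwein projection methods converge Q-linearly for convex constrained monotone equations, assuming Lipschitz continuity, a local error bound and exact function values. Under the same hypotheses on the problem, we construct a projection method that remains Q-linear when every function value has an adversarial relative error of size $\theta$, for any $\theta<1$. Its parameters use bounds on $\theta$ and on the problem constants. If the error bound holds globally with condition number $\kappa$, the method needs $\kappa^{p}\log(1/\varepsilon)$ evaluations up to logarithmic factors in $\kappa$, where $p=\pi/(2\arccos\theta)$. In high dimension no deterministic method has a smaller exponent, even for strongly monotone affine equations.

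**Keywords** Monotone nonlinear equations, projection method, relative error, linear convergence, evaluation complexity.

**MSC(2010)** 65H10, 47H05, 65K05, 90C60.

## 1. Introduction

Let $\Omega\subseteq R^n$ be nonempty, closed and convex. We seek a solution of

$$F(x)=0,\qquad x\in\Omega, \tag{1.1}$$

where $F:R^n\to R^n$ is continuous and monotone:

$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \forall x,y\in R^n. \tag{1.2}$$

Derivative-free methods for (1.1) commonly use the hyperplane projection step of Solodov and Svaiter [16]. Gao, Zhang and Bai [4] combined it with Barzilai-Borwein step sizes. Their Theorem 3.2 gives Q-linear convergence of the distance to the solution set when $F$ is $L$-Lipschitz and has a local error bound with constant $b$. With $\kappa=L/b$, the contraction factor displayed in their proof is no better than $(1-\kappa^{-2})^{1/2}$. Other recent work weakens the Lipschitz assumption [5, 18]. Without constraints, anchored methods [3, 19] have residual $O(1/k)$, and restarting them (cf. [12]) gives complexity $O(\kappa\log(1/\varepsilon))$ under an error bound.

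Those guarantees concern exact values of $F$. Here a query at $x$ returns an arbitrary vector $g$ with

$$\|g-F(x)\|\le\theta\|F(x)\|+\delta,\qquad 0\le\theta<1,\quad\delta\ge0. \tag{1.3}$$

The error may depend on the whole history, and averaging need not reduce it. Our main case is $\delta=0$. For every $\theta>0$ the separation property behind [4, 16] can fail: if $F$ is a planar rotation by a right angle, an admissible $g$ can have $\langle g,x\rangle<0$, although the solution is $0$.

In smooth strongly convex minimization, gradient descent tolerates every $\theta<1$ [13], because the objective decreases. A monotone map has no such objective. The closest work we know is that of Vasin et al. [17], who prove linear convergence of descent-ascent and extragradient methods under relative errors. The error levels admitted there shrink to zero as the condition number grows. To our knowledge, no earlier method has a dimension-free linear rate for a fixed $\theta>0$ and all $\kappa$.

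Throughout, put

$$p=p(\theta)=\frac{\pi}{2\arccos\theta}\ge1.$$

Our contributions are the following.

- Under the hypotheses of [4, Theorem 3.2], with $\delta=0$ and suitable parameters, our feasible iterates converge Q-linearly for every $\theta<1$ (Theorem 3.2). This range is maximal, since for $\theta=1$ every answer may be $0$.
- Under a global error bound, the cost is $\kappa^p\log(1/\varepsilon)$ up to logarithmic factors in $\kappa$ (Corollary 3.1). The exponent is below $2$ whenever $\theta<1/\sqrt2$. At $\theta=0$ we do not improve on restarted anchored methods.
- The exponent $p$ is optimal among deterministic methods in high dimension (Theorem 4.1).
- If the error bound is dropped and $F$ has zeros outside $\Omega$, no deterministic dimension-free guarantee is possible for any $\theta>0$ (Proposition 4.1).

Several tools come from control theory. The phase margin of fractional integrators and their rational approximation are classical [8, 11], and their discretization goes back to [7]. Lemma 3.2 is a symmetric, exponentially weighted Zames-Falb inequality [2, 15, 20]. The continuation in Lemma 3.3 follows Megretski and Rantzer [9]. Inequalities of this kind were applied to optimization and games in [6, 21]. The lower bound uses the Bernstein-Walsh argument and a resisting oracle in the manner of Nemirovsky [10]; see also [1].

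Section 2 develops the method, and Section 3 proves its convergence. Section 4 contains the lower bounds, Section 5 gives applications, and Section 6 concludes.

## 2. Development of our algorithm

We first give the motivation. A skew map turns a vector by $\pi/2$, and a relative error can add the angle $\arcsin\theta$. Summing past function values, as ordinary iterations do, adds a phase lag of $\pi/2$. The total then exceeds $\pi$. A fractional sum of order $\alpha$ lags by only $\alpha\pi/2$, so the total stays below $\pi$ exactly when $\cos(\alpha\pi/2)>\theta$.

Let $L$ be a Lipschitz constant of $F$. Choose $\alpha,\gamma\in(0,1)$, a step size $\eta$ and an integer $m\ge2$ such that

$$\theta+\gamma\le\cos\frac{\alpha\pi}2,\qquad 0<\eta\le\frac{\gamma}{24L}. \tag{2.1}$$

This is possible for every $\theta<1$. Set

$$s=1-\frac1m,\qquad \lambda=\eta m^\alpha,\qquad N=\lceil2m\ln m\rceil .$$

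To keep the storage low, we replace the fractional sum by finitely many momentum terms. Let $\beta=\gamma/12$, $t_0=0$ and $t_i=(\beta/m)(1+\beta)^{i-1}$ for $i\ge1$. Let $J$ be the least index with $t_J\ge2/\beta$, so that $J=O(\gamma^{-1}\ln(m/\gamma))$. With $d\nu(t)=\pi^{-1}\sin(\pi\alpha)\,t^{-\alpha}dt$, define

$$c_i=\int_{t_i}^{t_{i+1}}d\nu\quad(0\le i<J),\qquad c_J=\int_{t_J}^\infty\frac{d\nu(t)}t,\qquad h(\zeta)=c_J+\sum_{i<J}\frac{c_i}{t_i+\zeta}.$$

Complex powers always have their principal values.

**Lemma 2.1.** *If $\operatorname{Re}\zeta>0$ and $1/m\le|\zeta|\le2$, then $|\zeta^\alpha h(\zeta)-1|\le\gamma/8$.*

**Proof.** We use the standard formula $\zeta^{-\alpha}=\int_0^\infty(t+\zeta)^{-1}d\nu(t)$. For $i<J$ and $t\in[t_i,t_{i+1}]$, we have $t-t_i\le\beta\max\{t_i,1/m\}\le\beta|t_i+\zeta|$. Hence

$$\left|\frac1{t_i+\zeta}-\frac1{t+\zeta}\right|\le\frac{\beta}{|t+\zeta|}.$$

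For $t\ge t_J$, the same bound holds for $|t^{-1}-(t+\zeta)^{-1}|$, because $|\zeta|/t\le\beta$. Since $|t+\zeta|\ge(t+|\zeta|)/\sqrt2$, integration gives $|h(\zeta)-\zeta^{-\alpha}|\le\sqrt2\beta|\zeta|^{-\alpha}$. Finally, $\sqrt2\beta\le\gamma/8$. $\square$

Let $P_\Omega$ denote the Euclidean projection onto $\Omega$.

---

**Algorithm 2.1.**

**Step 0.** Choose $u_0\in\Omega$ and parameters satisfying (2.1). Set $j=0$.

**Step 1.** Set $x_0=u_j$ and $w_{i,-1}=0$ for $0\le i<J$.

**Step 2.** For $k=0,\dots,N$, query $x_k$, receive $g_k$, and compute

$$w_{i,k}=\frac{s^2w_{i,k-1}+g_k}{1+t_i},\qquad d_k=-c_Jg_k-\sum_{i<J}c_iw_{i,k},\qquad x_{k+1}=u_j+s\eta\,d_k.$$

**Step 3.** Let $\hat x_j$ be a point among $x_0,\dots,x_N$ that minimizes $\lambda\|g_k\|+\|x_k-u_j\|$.

**Step 4.** Set $u_{j+1}=P_\Omega[\hat x_j]$ and $j:=j+1$, and go to Step 1.

---

**Remark 2.1.** Each outer iteration uses $N+1$ evaluations and one projection. The method stores $O(J)$ vectors and no matrices. As in [4], trial points may lie outside $\Omega$.

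## 3. Convergence analysis

We use (1.2) and the three hypotheses of [4].

(B1) The solution set $\Omega^*$ of (1.1) is nonempty.

(B2) $F$ is $L$-Lipschitz on $R^n$.

(B3) Each $x^*\in\Omega^*$ has a neighbourhood in $R^n$ on which $b\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ for some $b>0$.

Write $Z=\{x\in R^n:F(x)=0\}$.

**Lemma 3.1.** *Under (B1)-(B3), $Z=\Omega^*$. Moreover, on every compact set the inequality in (B3) holds with a single constant $b>0$.*

**Proof.** The zero set of a continuous monotone map on $R^n$ is convex. Its nonempty subset $\Omega^*$ is closed, and by (B3) it is relatively open in $Z$. Thus $Z=\Omega^*$.

If the second claim failed, some convergent sequence $y_i\notin\Omega^*$ would satisfy $\|F(y_i)\|/\operatorname{dist}(y_i,\Omega^*)\to0$. Its limit would lie in $Z=\Omega^*$, contradicting (B3). $\square$

We next introduce notation for sequences. A sequence $Y=(Y_k)_{k\ge0}$ in $R^n$ is extended by zero to $k<0$ and identified with the series $\sum_kY_kz^k$. Thus multiplication by $z$ is a delay. Norms and inner products of sequences are those of $\ell^2(\mathbb Z;R^n)$. By Parseval's identity, a bounded function on $|z|=1$ acts on this space by multiplication, with norm equal to its supremum. Let $\Pi_l$ denote truncation to the indices $k\le l$.

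Put

$$\zeta=1-sz,\qquad \Psi=\zeta^\alpha h(\zeta).$$

The functions $\zeta^{\pm\alpha}$ and $\Psi$ are holomorphic near the closed unit disc and have real Taylor coefficients. On that disc, $\operatorname{Re}\zeta>0$ and $1/m\le|\zeta|\le2$. Hence $|\Psi-1|\le\gamma/8$ by Lemma 2.1.

Fix $x^*\in Z$. To each sequence $Y$ we associate the sequence $\Phi$ given by

$$\Phi_k=s^{-k}F(x^*+s^kY_k). \tag{3.1}$$

By (B2), $\|\Phi_k\|\le L\|Y_k\|$.

**Lemma 3.2.** *Suppose that (B2) holds and $Y\in\ell^2$. Then*

$$\langle\Phi,|\zeta|^\alpha Y\rangle\ge0,\qquad \|\zeta\Phi\|\le L\|\zeta Y\|. \tag{3.2}$$

**Proof.** Put $y_k=x^*+s^kY_k$ for all $k\in\mathbb Z$. Then $F(y_k)=s^k\Phi_k$, also for $k<0$. Apply (1.2) to $y_k$ and $y_{k-i}$, and multiply by $s^{i-2k}$:

$$s^i\langle\Phi_k,Y_k\rangle+s^{-i}\langle\Phi_{k-i},Y_{k-i}\rangle\ge\langle\Phi_k,Y_{k-i}\rangle+\langle\Phi_{k-i},Y_k\rangle.$$

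Summing over $k\in\mathbb Z$ gives, for every integer $i$,

$$(s^i+s^{-i})\langle\Phi,Y\rangle\ge\langle\Phi,(z^i+z^{-i})Y\rangle. \tag{3.3}$$

Let $T(z)=s(z+z^{-1})/(1+s^2)$. Each power $T^l$ is a nonnegative combination of the functions $z^i+z^{-i}$, and $T(s)=1$. Therefore (3.3) yields $\langle\Phi,(1-T^l)Y\rangle\ge0$.

On the unit circle, $|\zeta|^2=(1+s^2)(1-T)$ and $|T|<1$. The binomial series gives

$$(1-T)^{\alpha/2}=\sum_{l\ge1}a_l(1-T^l),\qquad a_l\ge0,\quad\sum_{l\ge1} a_l=1.$$

This proves the first inequality.

For the second, apply (B2) to $y_k$ and $y_{k-1}$, and multiply by $s^{-k}$. Squaring and summing gives $\|(1-z/s)\Phi\|\le L\|(1-z/s)Y\|$. On the unit circle, $|1-z/s|=|\zeta|/s$. $\square$

Now fix matrices $E_k$ with $\|E_k\|\le\theta$. For $\tau\in[0,\eta]$ and $V\in\ell^2$ supported on $k\ge0$, consider the identity of formal power series

$$\zeta^\alpha Y=V-\tau z\Psi G,\qquad G_k=(I+E_k)\Phi_k, \tag{3.4}$$

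with $\Phi$ as in (3.1). Because of the factor $z$, it determines $Y_0,Y_1,\dots$ recursively. The term $Y_k$ depends on $V$ only through $V_0,\dots,V_k$.

**Lemma 3.3.** *Under (B2) and (2.1), the solution of (3.4) belongs to $\ell^2$, and*

$$\tau\|\Phi\|\le\frac3\gamma\|V\|,\qquad \|Y\|\le\frac{7m^\alpha}\gamma\|V\|. \tag{3.5}$$

**Proof.** *Step 1: the estimates, assuming $Y\in\ell^2$.* Since $\theta+\gamma\le1$,

$$\|\Psi G\|\le(1+\gamma/8)(1+\theta)\|\Phi\|\le2\|\Phi\|.$$

Consequently,

$$\|\zeta^\alpha Y\|\le\|V\|+2\tau\|\Phi\|. \tag{3.6}$$

On the unit circle, $|\zeta|^2=(1-s)^2+s|1-z|^2$, so $|1-z|\le\sqrt2|\zeta|$. Also $|\zeta|^{1-\alpha}\le2$. By (3.2) and (3.6),

$$\|(1-z)\Phi\|\le\sqrt2L\|\zeta Y\|\le3L\big(\|V\|+2\tau\|\Phi\|\big). \tag{3.7}$$

The multiplier $U=|\zeta|^\alpha\zeta^{-\alpha}$ has modulus one. Since $|\arg\zeta|<\pi/2$, it satisfies $\operatorname{Re}U\ge\cos(\alpha\pi/2)\ge\theta+\gamma$. Write

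$$z\Psi G=\Phi-(1-z)\Phi+z(G-\Phi)+z(\Psi-1)G.$$

The last two terms have norms at most $\theta\|\Phi\|$ and $\gamma\|\Phi\|/4$. Hence

$$\langle\Phi,Uz\Psi G\rangle\ge\frac{3\gamma}4\|\Phi\|^2-\|\Phi\|\,\|(1-z)\Phi\|.$$

On the other hand, (3.2) and (3.4) give

$$0\le\langle\Phi,U\zeta^\alpha Y\rangle\le\|\Phi\|\|V\|-\tau\langle\Phi,Uz\Psi G\rangle.$$

For $\Phi\ne0$, combine these two inequalities with (3.7) and $\tau L\le\gamma/24$:

$$\frac{3\gamma}4\tau\|\Phi\|\le\Big(1+\frac\gamma8\Big)\|V\|+\frac\gamma4\tau\|\Phi\|.$$

The first bound in (3.5) follows, and it is trivial if $\Phi=0$. The second follows from (3.6) and $|\zeta|\ge1/m$.

*Step 2: square summability.* Call $\tau\in[0,\eta]$ stable if the solution of (3.4) lies in $\ell^2$ for every $V$. Clearly $0$ is stable. Put $K=7m^\alpha/\gamma$. Suppose that $\tau$ is stable and that $\tau'\in[0,\eta]$ satisfies $|\tau'-\tau|\le1/(4KL)$.

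Let $(Y,\Phi,G)$ solve (3.4) with parameter $\tau'$ and input $V$. For $l\ge0$, set

$$V'=V-(\tau'-\tau)z\Psi\,\Pi_lG\in\ell^2.$$

The solution with parameter $\tau$ and input $V'$ agrees with $Y$ up to index $l$. Step 1 applies to that solution, so

$$\|\Pi_lY\|\le K\|V'\|\le K\|V\|+2KL|\tau'-\tau|\,\|\Pi_lY\|\le K\|V\|+\tfrac12\|\Pi_lY\|.$$

Letting $l\to\infty$ shows that $\tau'$ is stable. Finitely many such steps cover $[0,\eta]$. $\square$

The next theorem needs no error bound.

**Theorem 3.1.** *Suppose that (B1), (B2) and (2.1) hold, and that the answers satisfy (1.3). Put $\bar r=\operatorname{dist}(u_j,Z)+\lambda\delta$. Then*

$$\|\hat x_j-u_j\|\le\frac{40\bar r}\gamma,\qquad \|F(\hat x_j)\|\le\frac{41\bar r}{(1-\theta)\gamma\lambda}. \tag{3.8}$$

**Proof.** Write $u=u_j$. Let $x^*$ be the point of $Z$ nearest to $u$, and put $r=\|u-x^*\|$. Fix the run that actually occurred. By (1.3), for $0\le k\le N$ we can write

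$$g_k=(I+E_k)F(x_k)+e_k,\qquad\|E_k\|\le\theta,\quad\|e_k\|\le\delta.$$

Indeed, split the error into two parallel vectors of lengths at most $\theta\|F(x_k)\|$ and $\delta$, and take $E_k$ of rank at most one. For $k>N$, set $E_k=0$ and $e_k=0$.

Up to index $N$, Step 2 of the algorithm says that

$$\sum_k(x_k-u)z^k=-s\eta z\,h(1-s^2z)\sum_kg_kz^k.$$

Replace $z$ by $z/s$ and multiply by $\zeta^\alpha$. It follows that $s^{-k}(x_k-x^*)$ agrees, for $k\le N$, with the solution $Y_k$ of (3.4) for $\tau=\eta$ and

$$V=\Pi_N(\zeta^\alpha W)-\eta z\Psi D,\qquad W_k=s^{-k}(u-x^*),\quad D_k=s^{-k}e_k.$$

We now estimate $V$. Write $(1-t)^\alpha=1-\sum_{i\ge1}b_it^i$, where $b_i\ge0$ and $\sum_ib_i=1$. Then $(\zeta^\alpha W)_k=s^{-k}v_k(u-x^*)$, with

$$0\le v_k=(1-s^2)^\alpha+\sum_{i>k}b_is^{2i}\le2m^{-\alpha}+s^{2k}.$$

Let $S=(\sum_{k=0}^Ns^{-2k})^{1/2}$. We have $S\ge e^{N/m}\ge m^2$ and $\sum_{k\ge0}s^{2k}\le m$. Therefore

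$$\|V\|\le r\big(2m^{-\alpha}S+\sqrt m\big)+\tfrac98\eta\delta S\le3m^{-\alpha}S\bar r.$$

Lemma 3.3 gives $\lambda\|\Phi\|\le9S\bar r/\gamma$ and $\|Y\|\le21S\bar r/\gamma$.

For every $k\le N$,

$$\lambda\|g_k\|+\|x_k-u\|\le2\lambda\|F(x_k)\|+\|x_k-x^*\|+\bar r.$$

Take the root mean square with the weights $s^{-2k}/S^2$, $0\le k\le N$. By Minkowski's inequality, the result is at most

$$\frac{18\bar r}{\gamma}+\frac{21\bar r}{\gamma}+\bar r\le\frac{40\bar r}{\gamma}.$$

The minimum selected in Step 3 is no larger. Both claims follow, since $(1-\theta)\|F(x_k)\|\le\|g_k\|+\delta$ and $\delta\le\bar r/\lambda$. $\square$

Our main result is the following.

**Theorem 3.2.** *Suppose that (B1)-(B3) and (2.1) hold, and that the answers satisfy (1.3). Put $r_j=\operatorname{dist}(u_j,\Omega^*)$. Let $b>0$ be an error bound constant on the closed ball $\mathcal B$ with centre $u_0$ and radius $160r_0/\gamma$, as provided by Lemma 3.1. Take $m$ so large that*

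$$\lambda=\eta m^\alpha\ge\frac{164}{(1-\theta)\gamma b}. \tag{3.9}$$

*Then $r_{j+1}\le r_j/2$ as long as $r_0,\dots,r_j\ge\lambda\delta$.*

*In particular, if $\delta=0$, then for every $\theta<1$ the feasible iterates satisfy*

$$\operatorname{dist}(u_{j+1},\Omega^*)\le\tfrac12\operatorname{dist}(u_j,\Omega^*),\qquad\forall j\ge0,$$

*and they converge to a solution $\bar u$ with $\|u_j-\bar u\|\le160\cdot2^{-j}r_0/\gamma$.*

**Proof.** By Lemma 3.1, $Z=\Omega^*$. We prove by induction that

$$r_j\le2^{-j}r_0,\qquad\|u_j-u_0\|\le160(1-2^{-j})r_0/\gamma.$$

Both bounds hold for $j=0$. Suppose they hold for $j$ and that $r_j\ge\lambda\delta$. Then $\bar r\le2r_j$ in Theorem 3.1, so $\|\hat x_j-u_j\|\le80r_j/\gamma$ and $\hat x_j\in\mathcal B$.

The map $P_\Omega$ is nonexpansive and fixes $u_j$ and every point of $\Omega^*$. Thus $\|u_{j+1}-u_j\|\le80r_j/\gamma$, and

$$r_{j+1}\le\operatorname{dist}(\hat x_j,\Omega^*)\le\frac{\|F(\hat x_j)\|}b\le\frac{82r_j}{(1-\theta)\gamma\lambda b}\le\frac{r_j}2.$$

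This completes the induction. If $\delta=0$, summing the bounds on $\|u_{j+1}-u_j\|$ gives the last assertion. $\square$

In the next result, $C_\theta$ denotes constants that depend only on $\theta$.

**Corollary 3.1.** *Assume (B1), (B2) and $\delta=0$. Suppose that $b\operatorname{dist}(x,\Omega^*)\le\|F(x)\|$ on $R^n$, and let $\kappa=L/b\ge1$ and $\ell=2+\ln\kappa$. For $0<\varepsilon<r_0$, Algorithm 2.1 with suitable parameters finds $u\in\Omega$ with $\operatorname{dist}(u,\Omega^*)\le\varepsilon$ in at most*

$$C_\theta\,\kappa^{p}\,\ell^{2p+1}\lceil\log_2(r_0/\varepsilon)\rceil$$

*evaluations, storing at most $C_\theta\ell^2$ vectors.*

*Without any error bound, redefine $\kappa=\max\{1,L\operatorname{dist}(u_0,Z)/\varepsilon\}$ and $\ell$ accordingly. Then at most $C_\theta\kappa^p\ell^{2p+1}$ evaluations give a point $\hat x_0\in R^n$, not necessarily feasible, with $\|F(\hat x_0)\|\le\varepsilon$.*

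**Proof.** Let $\varphi=\arccos\theta$, and choose

$$\alpha=\frac{1-1/\ell}p,\qquad\gamma=\cos\frac{\alpha\pi}2-\theta,\qquad\eta=\frac\gamma{24L},\qquad m=\left\lceil\Big(\frac{4000\kappa}{(1-\theta)\gamma^2}\Big)^{1/\alpha}\right\rceil.$$

Then (2.1) holds, and in the first case so does (3.9). The mean value theorem gives $\gamma\ge(\varphi/\ell)\sin(\varphi/2)$.

Since $1/\alpha=p+p/(1+\ln\kappa)$, we obtain $m\le C_\theta\kappa^p\ell^{2p}$. Hence $N+1\le C_\theta\kappa^p\ell^{2p+1}$ and $J\le C_\theta\ell^2$. The first claim follows from Theorem 3.2, and the second from (3.8). $\square$

**Remark 3.1.** For fixed $\theta$ and $\gamma$, choosing $\lambda$ of the order in (3.9) makes the level $\lambda\delta$ of order $\delta/b$. This order is unavoidable. All maps $F(x)=b(x-x^*)$ with $\|x^*\|\le\delta/b$ admit the same answers $g=bx$.

**Remark 3.2.** Under (B1)-(B3) and $\delta=0$, R-linear convergence of the residual requires no knowledge of $\theta$, $L$ or $b$. Enumerate all tuples $(\alpha,\gamma,\eta,m)$ with rational $\alpha,\gamma,\eta$, and give the $i$-th copy of the algorithm a share $2^{-i}$ of the evaluations. Report the outer iterate with the smallest observed $\|g\|$ among all copies.

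Some copy satisfies (2.1) and (3.9). The reported point is feasible, and its residual is at most $\frac{1+\theta}{1-\theta}Lr_j$, where $j$ is the current outer index of that copy. This construction does not preserve the storage and complexity bounds of Corollary 3.1.

## 4. Lower complexity bounds

A deterministic method chooses each query, and its output, as a function of the previous answers. We impose no linear span or memory restriction. In this section $\delta=0$.

**Theorem 4.1.** *Let $0\le\theta<1$, $\sigma=\sqrt{1-\theta^2}$, $\kappa\ge6/\sigma$ and $\mu=3/(\sigma\kappa)$. For every integer $M\ge1$ there is a dimension $n$ with the following property.*

*For every deterministic method making $M$ queries, with $\Omega=R^n$, there are a map $F$ and answers satisfying (1.3) such that:*

- *$F$ is affine, $\mu$-strongly monotone and $\kappa\mu$-Lipschitz, and its zero $x^*$ has norm one;*
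- *the output $x$ satisfies*

$$\|x-x^*\|\ge\tfrac12\exp\big(-2M\mu^p\big).$$

*Hence guaranteeing distance $\varepsilon<1/2$ in all dimensions requires at least $\frac12(\sigma\kappa/3)^p\ln\frac1{2\varepsilon}$ evaluations.*

**Proof.** Put $\varphi=\arccos\theta$ and $a=1/p=2\varphi/\pi$. Note that $\mu\le1/2$.

*Step 1: two scalar functions.* For $0<|w|\le1$, let

$$f_0(w)=-\frac{(1-w)^a}w,\qquad f=\mu+f_0.$$

For $0<\omega<2\pi$,

$$f_0(e^{i\omega})=\big(2\sin(\omega/2)\big)^a\,e^{i(\pi-\omega)(1-a/2)}.$$

Thus the values of $f_0$ on the unit circle have modulus at most $2$ and lie in the sector $|\arg v|\le\pi-\varphi$.

For $v$ in this sector, set $\iota(v)=v$ if $\operatorname{Re}v\ge0$, and $\iota(v)=i|v|^2/\operatorname{Im}v$ otherwise. In the latter case, write $|\arg v|=\pi/2+\psi$. Then $\sin\psi\le\theta$ and

$$|\iota(v)|=|v|/\cos\psi,\qquad|v-\iota(v)|=|\iota(v)|\sin\psi.$$

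Consequently, $\tilde f=\mu+\iota(f_0)$ satisfies, on the unit circle,

$$\operatorname{Re}\tilde f\ge\mu,\qquad|\tilde f|\le3/\sigma=\kappa\mu,\qquad|f-\tilde f|\le\theta|\tilde f|. \tag{4.1}$$

The last inequality uses $|\iota|\le|\mu+\iota|$, which holds because $\operatorname{Re}\iota\ge0$.

*Step 2: a polynomial estimate.* Choose $\rho\in(0,1)$ with $(1-\rho)^a=\mu\rho$. Then $f(\rho)=0$ and $1-\rho\le\mu^p\le1/2$.

Let $P$ be a real polynomial of degree at most $M$ with $P(0)=1$. The function $w^MP(f(w))$ extends holomorphically to the unit disc and is continuous on its closure. Its value at $\rho$ is $\rho^M$. Let $\pi_\rho$ be the Poisson probability measure on the circle for the point $\rho$. The Poisson formula and the Cauchy-Schwarz inequality give

$$\int|P(f)|^2\,d\pi_\rho\ge\rho^{2M}.$$

This integral is a positive definite quadratic form on the finite-dimensional space of real polynomials of degree at most $M$. Its Riemann sums converge to it uniformly on the unit sphere of that space. Hence there are points $w_1,\dots,w_q$ on the circle, and weights $\pi_l\ge0$ with sum one, such that

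$$\sum_l\pi_l|P(f(w_l))|^2\ge\rho^{2M}/4$$

for all $P$ as above.

On $\mathbb C^q$, regarded as $R^{2q}$, define $B_0=\operatorname{diag}(f(w_l))$, $A_0=\operatorname{diag}(\tilde f(w_l))$ and $\xi=(\sqrt{\pi_l})_l$. Then $\|\xi\|=1$ and

$$\operatorname{dist}\big(\xi,\operatorname{span}_R\{B_0\xi,\dots,B_0^M\xi\}\big)\ge\rho^M/2. \tag{4.2}$$

*Step 3: the adversary.* Let $R^n=H_0\oplus\dots\oplus H_{M+1}$ consist of $M+2$ copies of $R^{2q}$, with $\xi\in H_0$. Let $A$ and $B$ act as $A_0$ and $B_0$ on each copy. For an orthogonal matrix $Q$, take

$$F(x)=Q^\top A(Qx-\xi),\qquad g=Q^\top B(Qx-\xi).$$

By (4.1), $F$ has the stated properties with $x^*=Q^\top\xi$, and these answers satisfy (1.3).

We construct $Q$ during the run, as an isometry defined on a growing subspace. Put

$$\mathcal T_k=\operatorname{span}_R\{B_0\xi,\dots,B_0^k\xi\}\oplus H_1\oplus\dots\oplus H_k,\qquad\mathcal T_0=\{0\}.$$

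Suppose that after $k$ answers the range of $Q$ lies in $\mathcal T_k$, and let $x_k$ be the next query. If $x_k$ is outside the current domain, extend $Q$ by sending its normalized orthogonal component to a unit vector in $H_{k+1}$. This is an isometric extension because $H_{k+1}\perp\mathcal T_k$. Now

$$y=B(Qx_k-\xi)\in\mathcal T_{k+1}.$$

If $y$ is outside the current range, extend $Q$ again. Send a unit vector orthogonal to the domain to the normalized component of $y$ orthogonal to the range. Such a vector exists because the domain and range have the same dimension, which is less than $n$. Answer $Q^{-1}y$. The range now lies in $\mathcal T_{k+1}$.

Treat the output $x=x_M$ as one further query, performing only the first extension. Then complete $Q$ to an orthogonal matrix. All answers are consistent with this matrix. The $H_0$-component of $Qx$ belongs to the span in (4.2), so $\|x-x^*\|\ge\rho^M/2$. Since $\rho\ge1/2$, we have $\rho^M\ge\exp(-2M(1-\rho))\ge\exp(-2M\mu^p)$. $\square$

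**Remark 4.1.** The exponent in the second part of Corollary 3.1 is also sharp in this model. The maps above have Lipschitz constant $3/\sigma$. If $M\le\mu^{-p}/4$, then $\|F(x)\|\ge\mu\|x-x^*\|>\mu/4$. Now take $\mu=4\varepsilon$ for small $\varepsilon$.

Hypothesis (B3) enters our analysis partly through the identity $Z=\Omega^*$. With exact values, [4, Theorem 3.1] gives global convergence without it. With relative errors, there is no deterministic dimension-free counterpart.

**Proposition 4.1.** *Let $0<\theta<1$, $n\ge3$ and $\Omega=\{(y,t)\in R^{n-1}\times R:t\ge0\}$. Consider a deterministic method that makes at most $n-3$ queries and returns a point of $\Omega$. There are a monotone $2$-Lipschitz map $F$, having a zero of norm one in $\Omega$, and answers satisfying (1.3), for which the output has residual at least $\theta$.*

**Proof.** Write $t_+=\max\{t,0\}$, and answer each query $(y,t)$ by $(t+\theta)_+(0,1)$. Afterwards choose a unit vector $v\in R^{n-1}$ orthogonal to the $y$-components of all queries and of the output. Put

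$$F(y,t)=\big(t+\theta-\theta\langle v,y\rangle\big)_+\,(-\theta v,1).$$

This map is the gradient of a convex function. It is $(1+\theta^2)$-Lipschitz and vanishes at $(v,0)\in\Omega$.

At each query the error has norm $\theta(t+\theta)_+\le\theta\|F(y,t)\|$. At the output, $t\ge0$ and $\langle v,y\rangle=0$, so $\|F(y,t)\|\ge\theta$. $\square$

## 5. Applications

### 5.1. Perturbed equations

Let $F$ be monotone and satisfy (B1)-(B3). Let $\tilde F$ be any map with $\|\tilde F(x)-F(x)\|\le\theta\|F(x)\|$ for all $x$, where $\theta<1$. Then $\tilde F$ and $F$ have the same zeros, and the values of $\tilde F$ are admissible answers.

Theorem 3.2 therefore solves $\tilde F(x)=0$, $x\in\Omega$, at a Q-linear rate using only values of $\tilde F$. The map $\tilde F$ need not be monotone or continuous.

### 5.2. Image restoration with coarse function values

The $\ell_1$-regularized least squares model in [4, Section 5] leads to

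$$F(x)=\min\{x,Hx+c\}=0,\qquad H=\begin{pmatrix}A^\top A&-A^\top A\\-A^\top A&A^\top A\end{pmatrix},$$

with $\Omega$ the nonnegative orthant. A solution exists because the regularized objective is coercive.

Suppose that $\|A\|\le1$. Then $\|I-H\|\le1$, so $x-F(x)=\max\{0,(I-H)x-c\}$ is nonexpansive. Thus $F$ is monotone and $2$-Lipschitz.

By Robinson's theorem [14], a piecewise affine map with a zero satisfies $b\operatorname{dist}(x,Z)\le\|F(x)\|$ for some $b>0$ whenever $\|F(x)\|$ is sufficiently small. Every zero of $F$ is nonnegative, so (B3) holds.

Rounding each nonzero entry of $F(x)$ to the nearest signed power of two gives $\theta=1/3$, for which $p<1.28$. Keeping only the largest half of the entries in magnitude gives $\theta=1/\sqrt2$, for which $p=2$. Theorem 3.2 yields linear convergence in both cases, regardless of the conditioning.

## 6. Concluding remarks

For monotone equations satisfying (B1)-(B3), Q-linear convergence survives every relative evaluation error below one. Under a global error bound, the optimal dimension-free exponent of the condition number for deterministic methods is $\pi/(2\arccos\theta)$.

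The upper and lower bounds differ by logarithmic factors in $\kappa$. The lower bound does not cover randomized methods or a fixed dimension. Our numerical constants are not optimized, and we make no claim about practical performance.
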